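\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\gap}{\underline{\lambda}}

\title{On variance reduction in interacting stochastic mirror descent:\\
a short proof by variation of constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling several noisy runs of mirror descent through a graph brings each run closer to the minimizer. Borovykh, Kantas, Parpas and Pavliotis quantified this effect by a bound with three terms: an exponential transient, the noise variance divided by the number of particles, and a term governed by the spectral gap of the graph. The usual route to such a bound is to estimate the particle average and the fluctuations around it with two Lyapunov functions, and then to recombine them. We give a direct proof. In the variation of constants formula, the two noise terms together bound the variance of a single Wiener integral, and one application of Gr\"onwall's lemma finishes the argument. The resulting estimate holds for every particle at every time, under fewer assumptions. The same variance computation also replaces the fluctuation estimate in the convex case.
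\end{abstract}

\section{Introduction}\label{sec:intro}

A gradient method with a fixed step size and persistent noise keeps fluctuating around the minimizer. One way to shrink these fluctuations is to run $N$ copies of the method, called particles, and to let them attract each other. For the convex problem $\min_{x\in\X}f(x)$ with $\X\subset\R^d$, this leads to interacting stochastic mirror descent (ISMD),
\begin{equation}\label{eq:ismd}
dz_t^i=-\nabla f(x_t^i)\,dt+\sum_{j=1}^NA_{ij}(z_t^j-z_t^i)\,dt+\sigma\,dB_t^i,
\qquad x_t^i=\nabla\Phi^*(z_t^i),\qquad i=1,\dots,N.
\end{equation}
Here $\Phi$ is the mirror map, $A$ contains the interaction weights, the $B^i$ are independent standard Brownian motions in $\R^d$, and the initial points are deterministic.

The main result of Borovykh, Kantas, Parpas and Pavliotis \cite[Section 1.2]{BKPP} is that, under smoothness and strong convexity, there are $K_1,K_2>0$ with
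\begin{equation}\label{eq:main}
\int_0^Te^{K_1\kappa(t-T)}\,\E\big[f(x_t^i)-f(x^*)\big]dt
\le K_2\left(\frac12e^{-K_1\kappa T}+\frac{\sigma^2}{2N}+\frac{N-1}{N}\,\frac{d\sigma^2}{\gap+\kappa}\right).
\end{equation}
In this bound $\kappa$ is the strong convexity constant of the mirrored objective and $\gap$ is the spectral gap of the graph. Our aim is to give a short, self-contained proof of \eqref{eq:main}. We read \eqref{eq:ismd} as a stochastic heat equation on the graph. The rows of the heat kernel are probability vectors, so the interaction cannot increase the largest error among the particles. The same rows have a small Euclidean norm, so the interaction averages out independent noises.

\subsection{Related Literature}

Continuous time stochastic mirror descent on a network goes back to Raginsky and Bouvrie \cite{RB}, and a discrete time counterpart was analyzed by Duchi, Agarwal and Wainwright \cite{DAW}. The argument for \eqref{eq:main} in \cite{BKPP} splits each particle into the average $\bar z_t$ and a fluctuation $\tilde z_t^i=z_t^i-\bar z_t$. It applies It\^o's formula to a Bregman divergence of the average (Lemma 25 there), and passes between the average and the particles through a chain of comparisons (Propositions 15--16). A second Lyapunov function then controls the fluctuations (Proposition 18 and Lemma 20). Taken literally, these steps bound the fluctuations on average over $i$, and they produce the square root of the last term in \eqref{eq:main}. The proof below gives \eqref{eq:main} as displayed.

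The same splitting underlies the work on synchronization and noise in \cite{TSP,BS} and the standard analysis of decentralized stochastic gradient descent \cite{KLBJS}. The closest earlier result that we know of is due to Pu and Garcia \cite[Theorems 1--2]{PG}. For the Euclidean mirror map, they bound the mean square fluctuation and the mean square error of the average, with noise terms of the type seen in \eqref{eq:main}. In discrete time, Vogels, Hendrikx and Jaggi \cite{VHJ} measure the benefit of a graph by the variance of a damped linear process, which is the analog of our Wiener integral, and build a two-term Lyapunov function from its covariance. Versini, Mangold and Dieuleveut \cite{VMD} obtain bounds for local iterates by expanding the stationary law, using higher derivatives of the objective. The sequel \cite{BKPP2} treats particles with different objectives by Lyapunov methods.

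Our tools are classical. Estimating a mild solution by the supremum over space of its $L^2$ norm is standard for stochastic heat equations \cite{Walsh}. In the convex case we subtract an Ornstein--Uhlenbeck process, as Caraballo and Kloeden \cite{CK} do for coupled dissipative systems, and we use the Fenchel coupling as in Mertikopoulos and Staudigl \cite{MS}. What we add is the observation that, for \eqref{eq:ismd}, these tools make the fluctuation estimate unnecessary.

\subsection{Contributions and Organization}

\begin{itemize}
\item We prove \eqref{eq:main} for each particle, with explicit constants that do not depend on $N$, $A$, $\sigma$ or $T$ (Theorem \ref{thm:main}). It follows from a bound at each fixed time. The proof uses no Lyapunov function, Bregman divergence or particle average.
\item We obtain the accompanying average regret bound for convex objectives from the same variance computation (Proposition \ref{prop:convex}). It allows constraints, and does not require the mirrored gradient to have a potential.
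\end{itemize}

Section \ref{sec:background} contains the assumptions and one lemma on the heat kernel. Together with Section \ref{sec:strong} it makes up the whole proof of \eqref{eq:main}. Section \ref{sec:convex} treats the convex case, Section \ref{sec:concl} concludes, and the Appendix compares our constants with those of \cite{BKPP}. The log-Sobolev estimates of \cite[Section 4]{BKPP} are a separate result, which we do not revisit.

\subsubsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $1_N$ for the vector of ones, and $\|Y\|_{L^2}=(\E|Y|^2)^{1/2}$ for a random vector $Y$. Lipschitz and convexity constants refer to $|\cdot|$, except in Section \ref{sec:convex}. Another choice of norm changes only $K_1$ and $K_2$ in \eqref{eq:main}, by equivalence of norms. For $N=1$, terms with the factor $N-1$ are read as zero.

\section{Background}\label{sec:background}

\subsection{Preliminaries}

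\begin{assumption}\label{ass:f}
The set $\X$ is closed and convex. The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient and is convex on $\X$. The mirror map $\Phi:\X\to\R$ is continuous and $\mu$-strongly convex.
\end{assumption}

The conjugate $\Phi^*(z)=\max_{x\in\X}(z^Tx-\Phi(x))$ is then differentiable, and $\nabla\Phi^*:\R^d\to\X$ is $\mu^{-1}$-Lipschitz \cite[Section 5.3]{Beck}. Hence $\nabla f\circ\nabla\Phi^*$ is Lipschitz with constant
\[
\ell:=L/\mu .
\]
In particular \eqref{eq:ismd} has a unique strong solution, whose second moments are locally bounded in time.

\begin{assumption}\label{ass:A}
The weights satisfy $A_{ij}\ge0$ and $\sum_jA_{ij}=\sum_jA_{ji}$ for every $i$.
\end{assumption}

This covers the doubly stochastic matrices of \cite{BKPP} and all their nonnegative multiples, so the interaction may be arbitrarily strong. The graph Laplacian $\Lap=\operatorname{Diag}(A1_N)-A$ satisfies $\Lap1_N=\Lap^T1_N=0$ and $v^T\Lap v=\frac12\sum_{i,j}A_{ij}(v_i-v_j)^2$. We set
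\[
\gap:=\min\{v^T\Lap v:\ |v|=1,\ v\perp1_N\}\ge0 .
\]
For a connected undirected graph this is the first nonzero eigenvalue of $\Lap$.

\begin{assumption}\label{ass:V}
We have $\nabla f\circ\nabla\Phi^*=\nabla\V$ for a $\kappa$-strongly convex function $\V$, with $\kappa>0$.
\end{assumption}

Under this assumption $\kappa\le\ell$, and $\V$ has a minimizer $z^*$. The point $x^*=\nabla\Phi^*(z^*)$ satisfies $\nabla f(x^*)=0$, so it minimizes $f$ on $\X$. By smoothness, for $x=\nabla\Phi^*(z)$,
\begin{equation}\label{eq:quad}
f(x)-f(x^*)\le\frac L2|x-x^*|^2\le\frac{L}{2\mu^2}|z-z^*|^2 .
\end{equation}

\begin{remark}[Hypotheses that are dropped]
Assumptions \ref{ass:f}--\ref{ass:V} are among those made for \eqref{eq:main} in \cite{BKPP}. That paper also asks that $f$ and the Bregman divergence of $\Phi^*$ be Lipschitz. We use neither condition. This matters, because a Lipschitz $f$ makes $\nabla\V$ bounded, which is incompatible with strong convexity on $\R^d$. Assumptions \ref{ass:f} and \ref{ass:V} hold, for example, when $\X=\R^d$ and both $f$ and $\Phi$ are sums of functions of one coordinate, with second derivatives between two positive constants.
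\end{remark}

\subsection{The heat kernel of the graph}

\begin{lemma}[Rows of the heat kernel]\label{lem:heat}
Let Assumption \ref{ass:A} hold, and let $P_t^{ij}$ be the entries of $P_t=e^{-t\Lap}$ for $t\ge0$. Each row of $P_t$ is a probability vector, and
\[
\sum_j(P_t^{ij})^2-\frac1N=\sum_j\Big(P_t^{ij}-\frac1N\Big)^2\le\frac{N-1}{N}\,e^{-2\gap t}.
\]
\end{lemma}

\begin{proof}
For large $c$ the matrix $cI-\Lap$ has nonnegative entries, and hence so does $P_t=e^{-ct}e^{t(cI-\Lap)}$. The rows sum to one because $\Lap1_N=0$, and this gives the equality. The vector $v_t=(P_t^{ij}-\frac1N)_j$ is orthogonal to $1_N$ and solves $\dot v_t=-\Lap^Tv_t$. Therefore $\frac{d}{dt}|v_t|^2\le-2\gap|v_t|^2$, while $|v_0|^2=\frac{N-1}{N}$.
\end{proof}

\section{Interacting Stochastic Mirror Descent}\label{sec:ismd}

\subsection{Convergence of ISMD: the strongly convex case}\label{sec:strong}

\begin{theorem}[Variance reduction for every particle]\label{thm:main}
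Let Assumptions \ref{ass:f}--\ref{ass:V} hold, suppose that $|z_0^i-z^*|\le R$ for all $i$, and put
\[
\varepsilon^2:=\frac{d\sigma^2}{2}\left(\frac{1}{N\ell}+\frac{N-1}{N}\,\frac{1}{\gap+\ell}\right).
\]
Then, for every $i$ and every $t\ge0$,
\begin{equation}\label{eq:pointwise}
\|z_t^i-z^*\|_{L^2}\le Re^{-\kappa t}+\frac{\ell}{\kappa}\,\varepsilon .
\end{equation}
Consequently \eqref{eq:main} holds for every $i$ and $T$, with any $K_1\in(0,1]$ and
\[
K_2=\frac{L}{\mu^2K_1\kappa}\max\Big\{2R^2,\ \frac{d\ell}{\kappa^2},\ \frac{\ell^2}{2\kappa^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $u_t^i=z_t^i-z^*$ and $h(u)=\ell u-\nabla\V(z^*+u)$. Then
\begin{equation}\label{eq:h}
|h(u)|\le(\ell-\kappa)|u|,
\end{equation}
since $h(0)=0$ and the Jacobian of $h$ is symmetric with spectrum in $[0,\ell-\kappa]$. (If $\V$ is not $C^2$, mollify it; the Lipschitz bound on $h$ passes to the limit.) Equation \eqref{eq:ismd} reads
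\[
du_t^i=-\ell u_t^i\,dt-\sum_j\Lap_{ij}u_t^j\,dt+h(u_t^i)\,dt+\sigma\,dB_t^i,
\]
so variation of constants gives
\begin{equation}\label{eq:duhamel}
u_t^i=e^{-\ell t}\sum_jP_t^{ij}u_0^j
+\int_0^te^{-\ell(t-s)}\sum_jP_{t-s}^{ij}\,h(u_s^j)\,ds
+\sigma\sum_j\int_0^te^{-\ell(t-s)}P_{t-s}^{ij}\,dB_s^j .
\end{equation}
By independence of the $B^j$ and Lemma \ref{lem:heat}, the last term has mean square
\[
d\sigma^2\int_0^te^{-2\ell s}\sum_j(P_s^{ij})^2ds
\le d\sigma^2\int_0^\infty e^{-2\ell s}\Big(\frac1N+\frac{N-1}{N}e^{-2\gap s}\Big)ds=\varepsilon^2 .
\]
Let $M(t)=\max_i\|u_t^i\|_{L^2}$ and take $L^2$ norms in \eqref{eq:duhamel}. The rows of $P_t$ are probability vectors, so the triangle inequality and \eqref{eq:h} give
\[
M(t)\le Re^{-\ell t}+(\ell-\kappa)\int_0^te^{-\ell(t-s)}M(s)\,ds+\varepsilon .
\]
Gr\"onwall's lemma, applied to $e^{\ell t}M(t)$, yields
\[
M(t)\le Re^{-\ell t}+\varepsilon+(\ell-\kappa)\int_0^te^{-\kappa(t-s)}\big(Re^{-\ell s}+\varepsilon\big)ds
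\le Re^{-\kappa t}+\frac\ell\kappa\,\varepsilon,
\]
which is \eqref{eq:pointwise}.

Combining this with \eqref{eq:quad}, $(a+b)^2\le2a^2+2b^2$ and $\ell\ge\kappa$, we obtain
\[
\E\big[f(x_t^i)-f(x^*)\big]\le\frac{L}{\mu^2}\left(R^2e^{-2\kappa t}
+\frac{d\ell}{\kappa^2}\cdot\frac{\sigma^2}{2N}
+\frac{\ell^2}{2\kappa^2}\cdot\frac{N-1}{N}\,\frac{d\sigma^2}{\gap+\kappa}\right).
\]
Integrate against $e^{\rho(t-T)}$, where $\rho=K_1\kappa\le\kappa$. Since $\int_0^Te^{\rho(t-T)}e^{-2\kappa t}dt\le e^{-\rho T}/\rho$ and $\int_0^Te^{\rho(t-T)}dt\le1/\rho$, the bound \eqref{eq:main} follows.
\end{proof}

\subsubsection{On the size of the constants}

The two noise terms of \eqref{eq:main} come from the constant part of a row of $P_t$ and from its decaying part. They are exact in the quadratic mean field case. Indeed, take $\X=\R^d$, $\Phi=\frac12|x|^2$, $f=\frac\kappa2|x|^2$ and $A_{ij}=\vartheta/N$. Then $\ell=\kappa$, $h=0$ and Lemma \ref{lem:heat} is an equality, so \eqref{eq:pointwise} is attained as $t\to\infty$.

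The factor $d$ in $K_2$ is present in \cite{BKPP} through $\|\Delta\Phi^*\|_\infty$. The factors $1/\kappa$ cause no loss either. Under the relative strong convexity assumed there, one can take the rate $K_1\kappa=\mu$ of \cite[Proposition 16]{BKPP}, with $K_2$ depending only on $L$, $\mu$, $R$ and $\|\Delta\Phi^*\|_\infty$; see the Appendix. We do not claim that the power of $\ell/\kappa$ in \eqref{eq:pointwise} is optimal. For the particle average, \cite{PG} has a smaller power.

\subsection{Convergence of ISMD: the convex case}\label{sec:convex}

We now drop Assumption \ref{ass:V} and let $x^*$ be a minimizer of $f$ on $\X$, possibly on the boundary. In this section $L$ and $\mu$ may refer to any norm $\|\cdot\|$, and $K$ is a constant such that the dual norm satisfies $\|\cdot\|_*^2\le K|\cdot|^2$. We write $D_f(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)$ and
\[
H(z):=\Phi^*(z)+\Phi(x^*)-z^Tx^* .
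\]
The function $H$ is convex and nonnegative, with $\nabla H(z)=\nabla\Phi^*(z)-x^*$. In the setting of \cite{BKPP}, where $\nabla\Phi\circ\nabla\Phi^*$ is the identity, $H(z)$ equals $D_\Phi(x^*,\nabla\Phi^*(z))$. It is bounded there by $\frac12D_{\Phi,\X}^2$, half the squared $\Phi$-diameter of $\X$.

\begin{assumption}\label{ass:rel}
The function $\Phi^*$ is $C^2$, and $m\ge0$ is such that $D_f(x^*,\nabla\Phi^*(z))\ge mH(z)$ for all $z$.
\end{assumption}

Convexity of $f$ gives the inequality with $m=0$. The relative strong convexity $D_f\ge\mu D_\Phi$ of \cite{BKPP} gives it with $m=\mu$. We treat both at once.

\begin{proposition}[Average regret]\label{prop:convex}
Let Assumptions \ref{ass:f}, \ref{ass:A} and \ref{ass:rel} hold, with $\gap+m>0$. Put $r_t=\frac1N\sum_i\E[f(x_t^i)-f(x^*)]$, $\tau=\int_0^Te^{m(t-T)}dt$, and
\[
C_T=\frac{e^{-mT}}{N}\sum_iH(z_0^i)+\tau\,\frac{\sigma^2}{2N}\|\Delta\Phi^*\|_\infty,
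\qquad
\delta^2=\frac{N-1}{N}\,\frac{Kd\sigma^2}{2(\gap+m)} .
\]
\begin{enumerate}
\item[(a)] If $\|\nabla f\|_*\le L$ on $\X$, then $\int_0^Te^{m(t-T)}r_t\,dt\le C_T+\tau L\delta/\mu$.
\item[(b)] If $x^*$ minimizes $f$ on $\R^d$, then $\int_0^Te^{m(t-T)}r_t\,dt\le2C_T+2\tau L\delta^2/\mu^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define
\[
w_t^i=\sigma\sum_j\int_0^te^{-m(t-s)}\Big(P_{t-s}^{ij}-\frac1N\Big)dB_s^j,
\qquad \bar B_t=\frac1N\sum_jB_t^j .
\]
Lemma \ref{lem:heat} gives $\E\|w_t^i\|_*^2\le\delta^2$. The shifted particles $y_t^i=z_t^i-w_t^i$ start at $z_0^i$ and are driven by the averaged noise alone:
\[
dy_t^i=\Big(-\nabla f(x_t^i)+m(z_t^i-y_t^i)+\sum_jA_{ij}(y_t^j-y_t^i)\Big)dt+\sigma\,d\bar B_t .
\]
We pair each of the three drift terms with $\nabla H(y_t^i)$. For any $y$ and $x=\nabla\Phi^*(z)$, write $\nabla H(y)=(x-x^*)+(\nabla\Phi^*(y)-x)$. Since $(x-x^*)^T\nabla f(x)=f(x)-f(x^*)+D_f(x^*,x)$, we have
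\begin{equation}\label{eq:drift}
-\nabla H(y)^T\nabla f(x)\le-\big(f(x)-f(x^*)\big)-mH(z)+\frac1\mu\|z-y\|_*\|\nabla f(x)\|_* .
\end{equation}
This handles the first term. By convexity of $H$, the second contributes at most $m(H(z_t^i)-H(y_t^i))$. The third contributes at most $\sum_jA_{ij}(H(y_t^j)-H(y_t^i))$, which sums to zero over $i$ by Assumption \ref{ass:A}. The stochastic integrals have mean zero because $\nabla H$ grows at most linearly. It\^o's formula therefore shows that $G_t=\frac1N\sum_i\E H(y_t^i)\ge0$ satisfies
\begin{equation}\label{eq:ode}
\dot G_t+mG_t+r_t\le\frac{\sigma^2}{2N}\|\Delta\Phi^*\|_\infty
+\frac{1}{\mu N}\sum_i\E\big[\|w_t^i\|_*\|\nabla f(x_t^i)\|_*\big].
\end{equation}
In case (a) the last term is at most $L\delta/\mu$. In case (b), minimizing the quadratic upper bound for $f$ at $x$ gives $\|\nabla f(x)\|_*^2\le2L(f(x)-f(x^*))$. By Young's inequality the last term is then at most $\frac12r_t+L\delta^2/\mu^2$. In both cases, multiply by $e^{m(t-T)}$ and integrate.
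\end{proof}

For $m=0$ we have $\tau=T$, and dividing by $T$ gives the average regret bound. In the long run, the term $L\delta/\mu$ in (a) replaces the term $3\sqrt2\,L\delta/\mu$ that results from Proposition 15 and Lemma 20 of \cite{BKPP} with $\kappa=0$. Part (b) is the analog of \eqref{eq:main} for $\kappa=0$, with a last term linear in $d\sigma^2/\gap$.

\begin{remark}[Bounds that retain the fluctuations]
Propositions 15--16 of \cite{BKPP} leave $\tilde z_t^i$ on the right-hand side. We do not need them, but they also follow from \eqref{eq:drift}. Suppose that $\|\nabla f\|_*\le L$ on $\X$. The average $\bar z_t$ has drift $-\frac1N\sum_j\nabla f(x_t^j)$ and noise $\sigma\,d\bar B_t$. Apply \eqref{eq:drift} with $y=\bar z_t$ and $z=z_t^j$, average over $j$, and use $\frac1N\sum_jH(z_t^j)\ge H(\bar z_t)$. This gives \eqref{eq:ode} with $G_t=\E H(\bar z_t)$ and with $\tilde z$ in place of $w$. Since $f(x_t^i)-f(x_t^j)\le\frac L\mu(\|\tilde z_t^i\|_*+\|\tilde z_t^j\|_*)$, every particle satisfies
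\[
\int_0^Te^{m(t-T)}\E\big[f(x_t^i)-f(x^*)\big]dt
\le C_T+\frac L\mu\int_0^Te^{m(t-T)}\,\E\Big[\|\tilde z_t^i\|_*+\frac2N\sum_j\|\tilde z_t^j\|_*\Big]dt .
\]
The case $m=0$ gives their Proposition 15. The case $m=\mu$ gives their Proposition 16, with $2L$ in place of $2L+\mu^2$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The variance reduction bound \eqref{eq:main} follows from two properties of the rows of the graph heat kernel. They are probability vectors, and their squared Euclidean norm decays to $1/N$ at a rate of at least $2\gap$. The first property controls the nonlinearity, and the second produces both noise terms. The spectral gap enters only through the bound on $\max_i\int_0^\infty e^{-2\ell s}\sum_j(P_s^{ij})^2ds$. Any sharper estimate of this quantity for a given graph, in the spirit of \cite{VHJ}, therefore improves \eqref{eq:pointwise} with no change to the proof.

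\appendix
\section{Auxiliary result for Section \ref{sec:ismd}}

The following lemma serves only to compare constants with \cite{BKPP}.

\begin{lemma}[Relations between the constants]
Let Assumptions \ref{ass:f} and \ref{ass:V} hold. Suppose, as in \cite{BKPP}, that $\Phi^*$ is $C^2$, that $\nabla\Phi\circ\nabla\Phi^*$ is the identity, and that $D_f\ge\mu D_\Phi$. Then $\V$ is $\mu$-strongly convex and $d\le\ell\,\|\Delta\Phi^*\|_\infty$.
\end{lemma}

\begin{proof}
The Lipschitz map $\nabla\V$ is differentiable almost everywhere. At such a point let $S=\operatorname{Hess}\V$ and $Q=\operatorname{Hess}\Phi^*\succeq0$. For every $v$ we have $\kappa|v|\le|Sv|\le L|Qv|$, so $Q$ is positive definite. Symmetrizing $D_f\ge\mu D_\Phi$ gives
\[
\big(\nabla\V(z)-\nabla\V(z')-\mu(z-z')\big)^T\big(\nabla\Phi^*(z)-\nabla\Phi^*(z')\big)\ge0,
\]
and hence $(Sv-\mu v)^TQv\ge0$. Taking for $v$ the eigenvectors of $S$ shows that $S\succeq\mu I$, which proves the first claim. It follows that $|Qv|\ge|v|/\ell$ for all $v$, so $\operatorname{tr}Q\ge d/\ell$.
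\end{proof}

We may thus apply Theorem \ref{thm:main} with $\max\{\kappa,\mu\}$ in place of $\kappa$ and with the rate $\rho=\mu$. This gives \eqref{eq:main} with
\[
K_1\kappa=\mu,\qquad
K_2=\frac{L}{\mu^3}\max\Big\{2R^2,\ \frac{L^2}{\mu^4}\|\Delta\Phi^*\|_\infty,\ \frac{L^2}{2\mu^4}\Big\}.
\]

\end{document}
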